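# Weak recovery in noisy semi-supervised learning: the MAP estimator loses to its relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to design a semi-supervised classifier is to write down the Maximum A Posteriori (MAP) estimator and then relax it. Avrachenkov and Dreveton did so for the block model with a noisy oracle. We ask how much could be gained by solving the MAP problem exactly, when the average degree diverges and a small fraction $\eta$ of the nodes is labeled. At the Kesten–Stigum threshold, we prove that the MAP estimator beats a random guess by a margin of order $\eta^{3/7}$, while its spherical relaxation achieves the larger order $\eta^{1/3}$. Below the threshold, both margins are of order $\eta$. We identify all the leading constants. The best possible orders are $\eta^{1/4}$ and $\eta^{1/2}$, and the relaxation attains them once its sphere is shrunk.

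## 1 Introduction

Labeled data matter most when the graph alone cannot be clustered. In the two-class Stochastic Block Model (SBM), this happens when the signal-to-noise ratio $\nu$ is at most the Kesten–Stigum threshold $\nu=1$. If a small fraction $\eta$ of the nodes is labeled, any classifier is then only slightly better than a coin toss [15]. Its quality is measured by its *overlap*, which is one minus twice its error rate on the unlabeled nodes.

Avrachenkov and Dreveton [4] derived the MAP estimator for labels given by a noisy oracle. It minimizes a quadratic cost over $\{-1,1\}^n$. Their algorithm minimizes the same cost over the sphere $\|x\|^2=n$ and takes signs. The natural way to improve it would be a tighter relaxation, with the MAP estimator as the goal.

In this paper, we prove a sharp lower bound on the error of the MAP estimator, which shows that this goal is the wrong one. The bound holds for every labeling of nearly optimal cost. As $\eta\to0$, the overlaps have the following orders.

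| Estimator | $\nu<1$ | $\nu=1$ |
|---|---|---|
| MAP (Theorem 2.2) | $\eta$ | $\eta^{3/7}$ |
| Relaxation of [4] (Corollary 3.2) | $\eta$ | $\eta^{1/3}$ |
| Best possible, attained on a smaller sphere (Proposition 3.3) | $\eta^{1/2}$ | $\eta^{1/4}$ |

At the threshold, the relaxation therefore outperforms the estimator it approximates by an unbounded factor. The same holds just above the threshold.

It is classical that the MAP estimator need not minimize the number of errors [12]. The optimal accuracy is studied in [11, 26], and cost-minimizing estimators are studied by the non-rigorous cavity method in [1, 14]. To our knowledge, the dependence of the MAP overlap on the number of labels had not been determined. The difficulty is that the MAP estimator is the ground state of a Sherrington–Kirkpatrick (SK) spin glass with full replica symmetry breaking. Our reduction to that model follows [7, 10]. Without labels, the location of its ferromagnetic transition was predicted by Toulouse [25]; see [21] for rigorous results.

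The exponent $3/7$ comes from a term $h^{7/3}$ in the SK magnetization in a weak field $h$, predicted in physics [19]. The closest rigorous work is by Pei [22, Theorem 3], who treats the free energy in a small uniform field through gap exclusion and a marginality condition. Our Lemma B.3 has the same outline, but covers zero temperature and a random field that is of order one on the labeled nodes. Gap exclusion by differentiating the self-consistency equation is used in [16, 27]. We also rely on the recent description of the zero-temperature Parisi minimizer in the preprint [6]; see also [18].

Section 2 presents the model and the result on the MAP estimator. Section 3 computes the accuracy of the relaxation and compares it with the optimum. Technical lemmas are in the appendices.

## 2 MAP estimator with few noisy labels

### 2.1 Problem formulation and notations

The communities $Z_1,\dots,Z_n$ are independent and uniform in $\{-1,1\}$. Given $Z$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables, and $A_{ii}=0$. Their mean is $p_{\rm in}$ if $Z_i=Z_j$ and $p_{\rm out}$ otherwise, where
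$$p_{\rm in}=\frac{d+\nu\sqrt d}{n},\qquad p_{\rm out}=\frac{d-\nu\sqrt d}{n}.$$
Independently for each node, the oracle returns $s_i=Z_i$ with probability $\eta_1$, $s_i=-Z_i$ with probability $\eta_0$, and $s_i=0$ otherwise. We put $\eta=\eta_0+\eta_1$, and we keep $\rho=(\eta_1-\eta_0)/\eta\in(0,1)$ fixed.

Let $\ell$ and $U$ be the sets of labeled and unlabeled nodes, and let $\mathcal P$ be the coordinate projection on $\ell$. The overlap and the cost are
$$\operatorname{Ov}(\hat Z)=\frac1{|U|}\sum_{i\in U}\hat Z_iZ_i,\qquad \mathcal C(x)=-x^TA_\tau x+\lambda\|s-\mathcal Px\|^2,$$
where $A_\tau=A-\tau1_n1_n^T$. By [4, Corollary 2.3], the MAP estimator minimizes $\mathcal C$ over $\{-1,1\}^n$ for
$$\tau=\frac1{\mathcal L}\log\frac{1-p_{\rm out}}{1-p_{\rm in}},\qquad \lambda=\frac1{\mathcal L}\log\frac{\eta_1}{\eta_0},\qquad \mathcal L=\log\frac{p_{\rm in}(1-p_{\rm out})}{p_{\rm out}(1-p_{\rm in})}.$$

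**Assumption 2.1.** As $n\to\infty$, the parameters $\nu>0$ and $\eta\in(0,1)$ are fixed, $1\ll d\ll n$, $n\tau=d+o(\sqrt d)$, and $\lambda/\sqrt d\to\Lambda\in(0,\infty)$.

The MAP parameters satisfy this with $\Lambda=\operatorname{artanh}(\rho)/\nu$. Indeed, $\mathcal L\sim2\nu/\sqrt d$, and $\tau$ is the average of $t\in[p_{\rm out},p_{\rm in}]$ under the asymptotically constant weight $1/(t(1-t))$.

With $W=(A-\mathbb E[A\mid Z])/\sqrt d$, the assumption gives, in spectral norm,
$$A_\tau/\sqrt d=W+\tfrac\nu nZZ^T+o(1).\tag{2.1}$$

*Notations.* The *few-label limit* is $(\nu,\eta,\Lambda)\to(\nu_0,0,\Lambda_0)$, with $\nu_0\in(0,1]$ and $\Lambda_0\in(0,\infty)$. It allows $\nu$ to approach $1$ from either side, and it is taken after $n\to\infty$. Precisely, $\operatorname{Ov}\simeq m$ means that for every $\delta>0$, all triples close enough to the limit satisfy $\mathbb P(|\operatorname{Ov}/m-1|>\delta)\to0$ as $n\to\infty$. The letter $\xi$ denotes an independent standard Gaussian variable.

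### 2.2 Overlap of the MAP estimator

The constants in our result come from the Parisi equation
$$\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0,\qquad (t,x)\in[0,1)\times\mathbb R.\tag{2.2}$$
Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$, solve (2.2) with $\Phi(1,x)=|x|$, and set
$$\mathcal Q(\gamma)=\Phi(0,0)-\tfrac12\int_0^1t\gamma(t)\,dt.$$
We use three known facts.

- The limiting ground state energy of the zero-field SK model is $\min_{\mathcal U}\mathcal Q$ [3, Theorem 1].
- The minimizer $\gamma_*$ is unique [9, Theorem 4].
- The function $\gamma_*$ is continuous and strictly increasing, with $\gamma_*(0)=0$ [6, Theorem 1.3].

Let $\Phi_*$ be the corresponding solution, and define
$$\varphi(x)=\partial_x\Phi_*(0,x),\qquad \kappa=-\partial_x^4\Phi_*(0,0),\qquad K=\tfrac14(3\kappa)^{2/3}.$$
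Appendix B shows that $\kappa>0$ and that $0<\varphi(x)\le1$ for $x>0$.

**Theorem 2.2.** *Under Assumption 2.1, let $\hat Z\in\{-1,1\}^n$ satisfy*
$$\mathcal C(\hat Z)\le\min_{z\in\{-1,1\}^n}\mathcal C(z)+o_{\mathbb P}(n\sqrt d).$$
*In the few-label limit, $\operatorname{Ov}(\hat Z)\simeq m$, where $m$ is the unique positive root of*
$$\Big(\frac1\nu-1\Big)m+Km^{7/3}=\rho\,\varphi(\Lambda_0)\,\eta.\tag{2.3}$$

The weight $\Lambda_0$ given to the oracle enters only through the factor $\varphi(\Lambda_0)\le1$. Hence no other choice of $\Lambda_0$ improves the order of the overlap.

The proof rests on the response of the SK ground state to a weak field. Let $h_{b,b'}$ be the random variable equal to $b$, $b'+\Lambda$ and $b'-\Lambda$ with probabilities $1-\eta$, $\eta_1$ and $\eta_0$. Take independent copies $h_i$ of it and independent $J_{ij}\sim\mathcal N(0,1/n)$. Define the convex function
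$$G(b,b')=\lim_{n\to\infty}\frac1n\,\mathbb E\max_{z\in\{-1,1\}^n}\Big(\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i\Big).\tag{2.4}$$
We denote it by $G_0(b)$ when $\eta=0$. The next proposition is proved in Appendix B.

**Proposition 2.3.**

*(a) As $(b,\eta,\Lambda)\to(0,0,\Lambda_0)$ with $\eta\ge0$ and $(b,\eta)\ne(0,0)$, every subgradient $(m_U,m_\ell)$ of $G$ at $(b,b)$ satisfies*
$$m_U=b-Kb|b|^{4/3}+o(|b|^{7/3}+\eta),\qquad m_\ell=\rho\varphi(\Lambda_0)\eta+o(|b|^{7/3}+\eta).$$

*(b) If $b,\eta>0$ and $(b,\eta,\Lambda)$ is close to $(0,0,\Lambda_0)$, then $G(b,b)>G(-b,-b)$.*

*(c) For all $b\neq0$, we have $G_0(b)<G_0(0)+b^2/2$.*

*Proof of Theorem 2.2.* We first linearize the planted term, then pass to the limit in $n$, and finally let $\eta\to0$.

(i) Put $m_U(z)=\frac1n\sum_{i\in U}Z_iz_i$ and $m_\ell(z)=\frac1n\sum_{i\in\ell}Z_iz_i$. Let
$$E_n(z)=\frac{z^TWz}{2n}+\frac{\Lambda s^Tz}n,\qquad G_n(b,b')=\max_z\big(E_n(z)+b\,m_U(z)+b'm_\ell(z)\big).$$
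By (2.1), $\hat Z$ maximizes $E_n+\frac\nu2(m_U+m_\ell)^2$ up to $o_{\mathbb P}(1)$. Let $\hat m_U,\hat m_\ell$ be the values at $\hat Z$, and let $\hat b=\nu(\hat m_U+\hat m_\ell)$. Since $\nu t^2/2=\max_{|b|\le\nu}(bt-b^2/(2\nu))$ for $|t|\le1$,
$$\max_{|b|\le\nu}\Big(G_n(b,b)-\frac{b^2}{2\nu}\Big)-o_{\mathbb P}(1)\le E_n(\hat Z)+\hat b(\hat m_U+\hat m_\ell)-\frac{\hat b^2}{2\nu}\le G_n(\hat b,\hat b)-\frac{\hat b^2}{2\nu}.$$
Thus $\hat b$ nearly attains the maximum on the left, and $\hat Z$ nearly attains $G_n(\hat b,\hat b)$. The second fact gives, uniformly in $(b,b')$,
$$G_n(b,b')\ge G_n(\hat b,\hat b)+(b-\hat b)\hat m_U+(b'-\hat b)\hat m_\ell-o_{\mathbb P}(1).$$

(ii) By Lemma A.1, $G_n\to G$ locally uniformly in probability. Let $S$ be the set of triples $(b,m_U,m_\ell)$ such that

- $b$ maximizes $G(b,b)-b^2/(2\nu)$ on $[-\nu,\nu]$;
- $(m_U,m_\ell)$ is a subgradient of $G$ at $(b,b)$;
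- $m_U+m_\ell=b/\nu$.

Along any subsequence on which the errors above vanish almost surely, all limit points of the bounded sequence $(\hat b,\hat m_U,\hat m_\ell)$ lie in $S$. Its distance to $S$ therefore tends to $0$ in probability. Also, $\operatorname{Ov}(\hat Z)=\hat m_U/(1-\eta)+o_{\mathbb P}(1)$.

(iii) Take the few-label limit, with an arbitrary element of $S$ for each value of the parameters. We have $|G(b,b)-G_0(b)|\le\Lambda\eta$. By Proposition 2.3(c), the only maximizer of $G_0(b)-b^2/(2\nu_0)$ is $0$. Hence $b\to0$, and part (b) gives $b\ge0$. Adding the two expansions in part (a), we get
$$\Big(\frac1\nu-1\Big)b+(K+o(1))\,b^{7/3}=(\rho\varphi(\Lambda_0)+o(1))\,\eta.$$
In particular, $b>0$ and $\eta=O(b)$, so that $m_U\sim b$.

It remains to remove the $o(1)$ terms. For $\Delta\in\mathbb R$ and $k,c,\theta>0$, the function
$$t\mapsto\Delta+kt^\theta-c\eta/t\tag{2.5}$$
increases from $-\infty$ to $\infty$ on $(0,\infty)$. Multiplying $t$ by $1\pm\delta$ changes each of the last two terms by a fixed factor, and moves both in the same direction. So multiplying $k$ and $c$ by $1+o(1)$ multiplies the root by $1+o(1)$, uniformly in $\Delta$ and $\eta$. Taking $\theta=4/3$ gives $b\sim m$. ∎

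**Corollary 2.4.** *For the MAP estimator, with $\Lambda_0=\operatorname{artanh}(\rho)/\nu_0$,*
$$\operatorname{Ov}(\hat Z^{\rm MAP})\simeq\begin{cases}\dfrac{\nu}{1-\nu}\,\rho\varphi(\Lambda_0)\,\eta&\text{if }\nu<1\text{ is fixed},\\[2mm] \big(\rho\varphi(\Lambda_0)\,\eta/K\big)^{3/7}&\text{if }\nu=1,\\[1mm] \big((\nu-1)/K\big)^{3/4}&\text{if }\nu\downarrow1\text{ and }\eta\ll(\nu-1)^{7/4}.\end{cases}$$

*Proof.* In the first case, $m=O(\eta)$, so the term $m^{7/3}$ in (2.3) is negligible. The second case is immediate. In the third, $Km^{4/3}\ge1-1/\nu$, so $\eta/m=o(\nu-1)$. ∎

## 3 Weak recovery using the continuous relaxation

### 3.1 Overlap of the relaxation

For $r>0$, let $\hat X$ minimize $\mathcal C$ on the sphere $\|x\|^2=r^2n$, and let $\hat Z^{(r)}=\operatorname{sign}(\hat X)$. The case $r=1$ is Algorithm 3.1 of [4]. Treating the radius as a free parameter goes back to Mai and Couillet [17].

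For $a>0$ and $j=1,2$, put $g_j(a)=(1-\eta)a^{-j}+\eta(a+\Lambda)^{-j}$. On the half-line where $\nu g_1(a)<1$ and $g_2(a)<1$, define
$$b(a)=\frac{\nu\eta\rho\Lambda}{(a+\Lambda)(1-\nu g_1(a))},\qquad r(a)^2=\frac1{1-g_2(a)}\Big(g_2(a)b(a)^2+\eta\,\frac{\Lambda^2+2\rho\Lambda b(a)}{(a+\Lambda)^2}\Big).\tag{3.1}$$
The function $r(a)$ decreases continuously from $\infty$ to $0$, so each radius corresponds to exactly one $a$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $d\gg\log^4n$. For $r=r(a)$ and $b=b(a)$, in probability,*
$$\frac{Z^T\hat X}{n}\to\frac b\nu,\qquad \operatorname{Ov}(\hat Z^{(r)})\to\mathbb P(|\xi|\le b/r).$$

In this range of degrees, the algorithm thus beats a random guess for all $\nu,\eta>0$. For comparison, the error bound of [4, Theorem 3.1] is at least of order $1/(\nu^2\rho^2\eta^3)$.

*Proof.* Let $\omega=a+g_1(a)$, $H=\omega I_n+\Lambda\mathcal P-W$ and $x=H^{-1}(bZ+\Lambda s)$. By Lemma C.1 and (3.1),
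$$\frac{Z^Tx}n\to g_1b+\frac{\eta\rho\Lambda}{a+\Lambda}=\frac b\nu,\qquad \frac{\|x\|^2}n\to r^2,\qquad \frac{Z^TH^{-1}Z}n\to g_1<\frac1\nu.$$
The same lemma shows that the empirical law of $(Z_ix_i)_{i\in U}$ tends to the law of $(b+r\xi)/a$. This law has no atom, so it suffices to prove that $\|\hat X-x\|=o_{\mathbb P}(\sqrt n)$.

Let $M=\omega I_n+(\lambda\mathcal P-A_\tau)/\sqrt d$. By (2.1), $M=H-\frac\nu nZZ^T+o(1)$. The Cauchy–Schwarz inequality gives
$$H-\tfrac\nu nZZ^T\succeq\big(1-\tfrac\nu nZ^TH^{-1}Z\big)H.$$
So, with high probability, the spectrum of $M$ lies in a fixed compact subset of $(0,\infty)$.

Since $Mx=\Lambda s+o_{\mathbb P}(\sqrt n)$, the vector $x^*=M^{-1}\lambda s/\sqrt d$ is within $o_{\mathbb P}(\sqrt n)$ of $x$, and hence of the sphere. On the sphere, $\mathcal C(x')/\sqrt d$ equals $(x'-x^*)^TM(x'-x^*)$ plus a constant. Comparing $\hat X$ with the point of the sphere nearest to $x^*$ gives $\|\hat X-x^*\|=o_{\mathbb P}(\sqrt n)$. ∎

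**Corollary 3.2** (The relaxation beats the MAP estimator). *Let $d\gg\log^4n$. In the few-label limit, $\operatorname{Ov}(\hat Z^{(1)})\simeq\sqrt{2/\pi}\,m'$, where $m'$ is the positive root of*
$$\Big(\frac1\nu-1\Big)m'+\frac{m'^3}2=\frac{\rho\Lambda_0}{1+\Lambda_0}\,\eta.\tag{3.2}$$
*If $\nu_0=1$ and $(1-\nu)_+=o(\eta^{4/7})$, then $m'/m\to\infty$, with $m$ as in (2.3). For $\nu=1$, this ratio is of order $\eta^{-2/21}$.*

*Proof.* For $r=1$, Theorem 3.1 implies $b\le\nu$. The second equation in (3.1) gives $g_2(1+b^2)=1+O(\eta)$. Hence both $1/a$ and $g_1$ equal $(1+b^2)^{-1/2}+O(\eta)$. The first equation becomes
$$\Big(\frac1\nu-\frac1{\sqrt{1+b^2}}\Big)b=\frac{\eta\rho\Lambda}{a+\Lambda}+O(\eta b).$$
As $\nu_0\le1$, this forces $b\to0$ and $a\to1$. So $b$ solves (3.2) with its last two coefficients multiplied by $1+o(1)$. The argument following (2.5) gives $b\sim m'$.

For the comparison, put $\Delta=1/\nu-1$. Equation (2.3) gives $m^{4/3}=O(\eta/m+\Delta_-)$, so $m^2=o(\eta/m+\Delta_-)$. If $\Delta>0$, then $m=O(\eta^{3/7})$, so $\Delta_+=o(\eta/m)$. For every fixed $R>0$, it follows that eventually
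$$\Delta+\frac{(Rm)^2}2-\frac{\rho\Lambda_0}{1+\Lambda_0}\cdot\frac{\eta}{Rm}<0.$$
This means that $m'>Rm$. ∎

### 3.2 Best possible overlap

We now determine how far the algorithm can be improved. Part (a) below is a direct application of the information-percolation bound of Polyanskiy and Wu [23].

**Proposition 3.3.** *Fix $\nu\le1$ and $\Lambda$, and suppose that Assumption 2.1 holds.*

*(a) Every estimator satisfies $\limsup_n\mathbb E\operatorname{Ov}(\hat Z)\le\sqrt{2\vartheta\log2}$, where $\vartheta>0$ solves $(1-\nu^2)\vartheta+\vartheta^2/2=\nu^2\rho^2\eta$.*

*(b) Let $d\gg\log^4n$. Take $r=r(1/\nu)$ if $\nu<1$, and $r=r(1+\rho\sqrt\eta)$ if $\nu=1$. As $\eta\to0$,*
$$\operatorname{Ov}(\hat Z^{(r)})\simeq\sqrt{\frac2\pi}\times\begin{cases}\nu\rho\sqrt{\eta/(1-\nu^2)}&\text{if }\nu<1,\\ (\rho^2\eta)^{1/4}&\text{if }\nu=1.\end{cases}$$
*For small $\eta$, this is within a factor $1.8$ of the bound in (a).*

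*Proof.* (a) We use the following case of [23, Theorem 2]. Let $X_i$ be independent uniform signs, and let $Y$ consist of conditionally independent noisy observations of products $X_iX_j$. Open each observed pair independently, with probability equal to the contraction coefficient of its channel. Then $I(X_1;X_0\mid Y)\le\mathbb P(1\leftrightarrow0)\log2$.

For output laws $Q_\pm$, the contraction coefficient is [23, Appendix A]
$$\sup_{0<t<1}t(1-t)\sum_y\frac{(Q_+(y)-Q_-(y))^2}{tQ_+(y)+(1-t)Q_-(y)}.$$
It is at most $(\nu^2+o(1))/n$ for an entry of $A$, and it equals $\eta\rho^2$ for an entry of $s$.

Take an extra uniform sign $X_0$, and put $X_i=Z_iX_0$ and $Y=(A,s_2,\dots,s_n)$. Then $I(X_1;X_0\mid Y)=I(Z_1;Y)$. The cluster of node $1$ within $\{1,\dots,n\}$ is asymptotically dominated by a Poisson$(\nu^2)$ branching tree, which is almost surely finite. Mark each non-root vertex with probability $\eta\rho^2$. The probability $t$ that the tree contains a mark satisfies
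$$t+t^2/2\le-\log(1-t)=\nu^2\big(t+(1-t)\eta\rho^2\big).$$
Hence $\limsup_n\mathbb P(1\leftrightarrow0)\le t\le\vartheta$. By Pinsker's inequality, $\mathbb E[\hat Z_1Z_1\mid s_1=0]\le\sqrt{2I(Z_1;Y)}$. We conclude by averaging over the nodes, since $|U|/n\to1-\eta$.

(b) Put $k=\Lambda/(a+\Lambda)$. For $\nu<1$ and $a=1/\nu$, (3.1) gives
$$b\sim\frac{\nu\eta\rho k}{1-\nu^2},\qquad r^2\sim\frac{\eta k^2}{1-\nu^2}.$$
For $\nu=1$ and $a=1+\rho\sqrt\eta$, we have $1-g_j\sim j\rho\sqrt\eta$. Thus $b\sim k\sqrt\eta$ and $r^2\sim k^2\sqrt\eta/\rho$. Theorem 3.1 gives both formulas. The limiting ratios with the bound in (a) are $\sqrt{\pi\log2}$ and $2^{1/4}\sqrt{\pi\log2}<1.8$. ∎

## Appendix A Reduction to the SK model

Given $(Z,s)$, the entries $W_{ij}$, $i<j$, are independent and centered. Uniformly in $i\neq j$,
$$\mathbb EW_{ij}^2=(1+o(1))/n,\qquad |W_{ij}|\le d^{-1/2}.\tag{A.1}$$

**Lemma A.1.** *We have $G_n\to G$ locally uniformly, in probability.*

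*Proof.* Fix $(b,b')$. Replacing $\max_z(\cdot)$ by $\frac1{\beta n}\log\sum_z\exp(\beta n\,\cdot)$ changes $G_n$ by at most $(\log2)/\beta$. The first three derivatives of the smoothed function in $W_{ij}$ are bounded by $C_\beta/n$. By Taylor's formula, exchanging the $W_{ij}$ for the $J_{ij}$ one at a time changes its expectation by at most
$$\frac{C_\beta}n\sum_{i<j}\Big(\big|\mathbb EW_{ij}^2-\tfrac1n\big|+\mathbb E|W_{ij}|^3+n^{-3/2}\Big)=o(1).$$
The substitution $z_i\mapsto Z_iz_i$ preserves the law of the Gaussian couplings and produces the fields in (2.4). Letting $\beta\to\infty$, we obtain $\mathbb E[G_n\mid Z]\to G$, uniformly in $Z$.

The function $G_n$ is $1/n$-Lipschitz in each $W_{ij}$, and it changes by $O(1/n)$ when one $s_i$ changes. The Efron–Stein inequality gives $\operatorname{Var}(G_n\mid Z)=O(1/n)$. Finally, $G_n$ is $1$-Lipschitz in $(b,b')$, so the convergence is locally uniform. ∎

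## Appendix B Lemmas related to the Parisi formula in a weak field

### B.1 Positive temperature

Let $h$ take finitely many values, and let $F_\beta(h)$ be the limit (2.4) with $\max_z$ replaced by $\beta^{-1}\log\sum_z\exp(\beta\,\cdot)$. For a probability measure $\mu$ on $[0,1]$, put $\gamma(t)=\beta\mu[0,t]$, and solve (2.2) with $\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x)$. Write $u,v,w$ for the first three $x$-derivatives of $\Phi$. With a Brownian motion $B$ independent of $h$, define
$$dX_t=\gamma(t)u(t,X_t)\,dt+dB_t,\quad X_0=h,\qquad \Gamma(t)=\mathbb Eu(t,X_t)^2,\qquad f(t)=\Gamma(t)-t.$$
We use the following standard results.

- *Parisi formula* [24, Chapter 14]: $F_\beta(h)=\min_\mu\big(\mathbb E\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt\big)$.
- *Regularity* [2, 13]: $\Phi$ is even in $x$, $|u|<1$ and $v>0$. All its $x$-derivatives are bounded and continuous, and Itô's formula applies to them.
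- *First variation* [8], averaged over $h$: the derivative of the functional from $\gamma$ towards $\gamma'$ is $\frac12\int_0^1(\gamma'-\gamma)f$.

**Lemma B.1.** *Suppose that $h$ is not almost surely zero, and let $\mu$ be a minimizer.*

*(i) With all functions evaluated at $(t,X_t)$, we have $f'=\mathbb Ev^2-1$. On an interval where $\gamma$ is constant,*
$$f''=\mathbb E[w^2-2\gamma v^3],\qquad f'''=\mathbb E[w_x^2-12\gamma vw^2+6\gamma^2v^4].$$

*(ii) The support of $\mu$ lies in $(0,1)$. On it, $f=0$ and $f'\le0$. The integral of $f$ between any two of its points vanishes.*

*(iii) We have $\int_0^1\gamma\le1$.*

*(iv) For $x\ge0$, we have $w(t,x)\le0$ and $u(0,x)\le x$.*

*Proof.* (i) Differentiating (2.2) and applying Itô's formula gives
$$du=v\,dB,\qquad dv=-\gamma v^2dt+w\,dB,\qquad dw=-3\gamma vw\,dt+w_x\,dB.\tag{B.1}$$
The identities follow by computing the drifts of $u^2$, $v^2$, $w^2$ and $v^3$.

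(ii) By the first variation, $\mu$ is supported on the minimizers of $t\mapsto\int_t^1f$. Since $f(0)>0>f(1)$, these are interior points. The first- and second-order conditions, and the equality of the minimal values, give the claims.

(iii) Let $q=\min\operatorname{supp}\mu$. Using (B.1), the identity $v(1,\cdot)=\beta(1-u(1,\cdot)^2)$ and part (ii), we get
$$\mathbb Ev(q,X_q)=\beta(1-\Gamma(1))+\int_q^1\gamma\,\Gamma'=\beta\int(1-\Gamma(t))\,\mu(dt)=\beta\int(1-t)\,\mu(dt)=\int_0^1\gamma.$$
The left side is at most $\sqrt{1+f'(q)}\le1$.

(iv) We have $w(t,0)=0$, and $w(1,x)\le0$ for $x\ge0$. Start the diffusion from $x>0$ at time $t$. Stopping the martingale $w\exp(3\int\gamma v)$ when the diffusion hits $0$, or at time $1$, gives $w(t,x)\le0$.

Since $\gamma=0$ on $[0,q)$, we have $u(0,x)=\mathbb Eu(q,x+\sqrt q\xi)$. Gaussian integration by parts and Cauchy–Schwarz give
$$v(0,0)^2\le q^{-1}\mathbb Eu(q,\sqrt q\xi)^2\le q^{-1}\mathbb Eu(q,h+\sqrt q\xi)^2=\Gamma(q)/q=1.$$
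The second inequality holds because $u(q,x)^2$ is even and increases with $|x|$. As $u(0,\cdot)$ is concave on $[0,\infty)$, we conclude that $u(0,x)\le x$. ∎

### B.2 Zero-temperature limit

**Lemma B.2.** *Let $\beta_k\to\infty$ and $\mathbb E|h_k|\to0$, with $h_k$ not almost surely zero. Let $\gamma_k,\Phi_k$ correspond to minimizers. Then $\gamma_k\to\gamma_*$ pointwise on $(0,1)$. For each $j\ge1$, the functions $\partial_x^j\Phi_k$ are uniformly bounded and uniformly Lipschitz on $[0,\frac12]\times\mathbb R$, and they converge uniformly there to $\partial_x^j\Phi_*$. Moreover, $\kappa>0$.*

*Proof.* (i) *Convergence.* For any $\beta$ and $\mu$, the function $\tilde\Phi=\Phi-\frac12\int_t^1\gamma$ solves
$$\partial_t\tilde\Phi+\tfrac12\partial_x^2\tilde\Phi=\tfrac\gamma2\big(1-(\partial_x\tilde\Phi)^2\big)\ge0.$$
Comparison with the solutions $\pm x$, and with the heat equation, gives
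$$|x|\le\tilde\Phi(t,x)\le|x|+\sqrt{1-t}+(\log2)/\beta.$$
The difference of two such functions solves a linear equation with bounded drift and a source of size at most $|\gamma-\gamma'|/2$. For every $T<1$, the maximum principle therefore yields
$$\|\tilde\Phi-\tilde\Phi'\|_\infty\le\sqrt{1-T}+\frac{\log2}{\min(\beta,\beta')}+\frac12\int_0^T|\gamma-\gamma'|.\tag{B.2}$$
This extends to $\beta'=\infty$ and $\gamma'\in\mathcal U$, by approximating $\gamma'$ with $\min(\gamma',\beta')$.

By Lemma B.1(iii) and monotonicity, $\gamma_k(t)\le1/(1-t)$. By Helly's theorem and Fatou's lemma, every subsequence has a further subsequence converging almost everywhere to some $\gamma\in\mathcal U$. Along it, (B.2) and dominated convergence give
$$F_{\beta_k}(h_k)=\mathbb E\tilde\Phi_k(0,h_k)+\frac12\int_0^1(1-t)\gamma_k(t)\,dt\to\mathcal Q(\gamma).$$
On the other hand, $|F_{\beta_k}(h_k)-G_0(0)|\le\mathbb E|h_k|+(\log2)/\beta_k$, and $G_0(0)=\min\mathcal Q$. Uniqueness gives $\gamma=\gamma_*$. As $\gamma_*$ is continuous, $\gamma_k\to\gamma_*$ pointwise on $(0,1)$. By (B.2), $\tilde\Phi_k\to\tilde\Phi_*$ uniformly.

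(ii) *Derivatives.* On $[0,\frac34]$, we have $\gamma_k\le4$. Put $N_j(t)=\|\partial_x^ju_k(t,\cdot)\|_\infty$, so that $N_0\le1$. Differentiate Duhamel's formula for $u_k$ $j$ times, placing one derivative on the heat kernel. For $t<T\le\frac34$, this gives
$$N_j(t)\le\frac{N_{j-1}(T)}{\sqrt{T-t}}+4\int_t^T\frac{N_j(t')+C_j\max_{i<j}N_i(t')^2}{\sqrt{t'-t}}\,dt'.$$
We apply the singular Gronwall inequality and induct on $j$, decreasing $T>\frac12$ at each step. This bounds every $N_j$ on $[0,\frac12]$, uniformly in $k$. Equation (2.2) then bounds the time derivatives. Interpolation with step (i) gives uniform convergence of all $x$-derivatives.

(iii) *Positivity of $\kappa$.* Extend $\gamma_*$ continuously by $0$ to $t<0$, and extend $\Phi_*$ by (2.2). By Lemma B.1(iv) and step (ii), $w_*=\partial_x^3\Phi_*$ is nonpositive for $x\ge0$ and $t\le\frac12$. It vanishes at $x=0$, and it is a classical solution of
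$$\partial_tw_*+\tfrac12\partial_x^2w_*+\gamma_*u_*\partial_xw_*+3\gamma_*v_*w_*=0,$$
an equation with bounded coefficients. The function $w_*(\frac12,\cdot)$ is not identically zero, because no quadratic polynomial lies between $|x|$ and $|x|+1$. The strong maximum principle gives $w_*<0$ for $t<\frac12$ and $x>0$. Hopf's boundary lemma then gives $\partial_xw_*(0,0)<0$. ∎

### B.3 Response to the field

**Lemma B.3.** *Let $\beta\to\infty$ and $(b,b',\eta,\Lambda)\to(0,0,0,\Lambda_0)$ along any sequence for which $h=h_{b,b'}$ is not almost surely zero. For a minimizer $\mu$, put $\varepsilon=\mathbb Eu(0,h)^2$. Then $\varphi(\Lambda_0)>0$, and*
$$\varepsilon\sim b^2+\varphi(\Lambda_0)^2\eta,\qquad v(0,0)=1-(K+o(1))\,\varepsilon^{2/3}.$$

*Proof.* Put $e=\mathbb Eh^2\to0$ and $q=\min\operatorname{supp}\mu$. For $t\le\frac12$, we have $\mathbb EX_t^2=O(e+t)$. Lemma B.2 gives $|w(t,x)|\le C|x|$ and $w_x(t,x)=-\kappa+o(1)+O(t+|x|)$. Hence, uniformly in $t\le\frac12$,
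$$\mathbb E[w_x^2-12\gamma vw^2]=\kappa^2+o(1)+O(\sqrt t).\tag{B.3}$$
Fix $t_0>0$ such that this quantity is eventually positive on $[0,t_0]$. Since $\gamma\to\gamma_*$ and $\gamma_*$ is strictly increasing, we have $q\to0$. For the same reason, $\mu$ eventually has another support point in $(q,t_0)$.

We claim that $f'(q)=0$. Otherwise $f'(q)<0$, so $f<0$ just to the right of $q$. By Lemma B.1(ii), $q$ is then isolated in the support. Let $q'<t_0$ be the next support point. We have $f(q)=f(q')=0$ and $\int_q^{q'}f=0$, so $f$ has a third zero $q''\in(q,q')$.

On $(q,q')$, the function $\gamma$ is constant, so $f'''>0$ by Lemma B.1(i) and (B.3). For $t\in(q,q'')$, the interpolation remainder formula gives some $\zeta\in(q,q')$ with
$$f(t)=\tfrac16f'''(\zeta)(t-q)(t-q'')(t-q')>0.$$
This contradiction proves the claim.

On $[0,q)$, we have $\gamma=0$. Also $f''(0)=\mathbb Ew(0,h)^2=O(e)$. Thus (B.3) gives $f''(t)=(\kappa^2+o(1))t+O(e)$ on this interval. Using $f(q)=f'(q)=0$, we obtain
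$$1-\mathbb Ev(0,h)^2=\int_0^qf''=\Big(\frac{\kappa^2}2+o(1)\Big)q^2+O(eq),\tag{B.4}$$
$$\varepsilon=f(0)=\int_0^qtf''(t)\,dt=\Big(\frac{\kappa^2}3+o(1)\Big)q^3+O(eq^2).\tag{B.5}$$

As $v$ is even in $x$, we have $\mathbb Ev(0,h)^2=v(0,0)^2+O(e)$. So (B.4) gives $v(0,0)\to1$, that is, $\varphi'(0)=1$. Since $\varphi$ is odd and nondecreasing, $\varphi(\Lambda_0)>0$. Moreover,
$$u(0,b)=b\,v(0,0)+O(|b|^3),\qquad u(0,b'\pm\Lambda)\to\pm\varphi(\Lambda_0).\tag{B.6}$$
This proves the estimate of $\varepsilon$ and shows that $e=O(\varepsilon)$. Now (B.5) gives $q\sim(3\varepsilon/\kappa^2)^{1/3}$. Substituting in (B.4), we get $1-v(0,0)^2\sim\frac12(3\kappa\varepsilon)^{2/3}$, as required. ∎

*Proof of Proposition 2.3.* The function $G_\beta(b,b')=F_\beta(h_{b,b'})$ is convex, and $|G_\beta-G|\le(\log2)/\beta$. Freezing a minimizer in the Parisi formula gives a smooth upper bound that touches $G_\beta$ at $(b,b')$. Hence $G_\beta$ is differentiable, with
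$$\nabla G_\beta(b,b')=\big((1-\eta)u(0,b),\ \eta_1u(0,b'+\Lambda)+\eta_0u(0,b'-\Lambda)\big).\tag{B.7}$$

(a) Let $\mathbf m$ be a subgradient of $G$ at $p=(b,b)$. Let $p_\beta$ minimize $p'\mapsto G_\beta(p')-\mathbf m\cdot p'+\|p'-p\|^2$. Then
$$\|p_\beta-p\|^2\le(2\log2)/\beta,\qquad \nabla G_\beta(p_\beta)=\mathbf m-2(p_\beta-p).$$
Along a given sequence of parameters, choose $\beta$ so large that $\beta^{-1/2}=o(|b|^{7/3}+\eta)$. Applying Lemma B.3, (B.6) and (B.7) at $p_\beta$ gives the expansion of $m_\ell$, together with
$$m_U=b-Kb|b|^{4/3}+O(|b|\eta^{2/3})+o(|b|^{7/3}+\eta).$$
By Young's inequality, $|b|\eta^{2/3}\le\eta^{2/21}(|b|^{7/3}+\eta)$, so this term is negligible.

(b) Use the minimizer at $(b,b)$ as a trial measure at $(-b,-b)$. Since $\Phi(0,\cdot)$ is even and convex,
$$G_\beta(b,b)-G_\beta(-b,-b)\ge\eta\rho\big(\Phi(0,\Lambda+b)-\Phi(0,\Lambda-b)\big)\ge2\eta\rho b\,u(0,\Lambda-b).$$
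By Lemma B.2, $u(0,\Lambda-b)\ge\varphi(\Lambda_0)/2$ for all large $\beta$ and all parameters close to the limit. Let $\beta\to\infty$.

(c) By Lemma B.1(iv) and (B.7), the even function $G_0(b)-b^2/2$ is nonincreasing on $[0,\infty)$. By part (a) with $\eta=0$, it is strictly decreasing near $0$. ∎

## Appendix C Coordinates of the resolvent

**Lemma C.1.** *Suppose that Assumption 2.1 holds, $d\gg\log^4n$ and $g_2(a)<1$. Put $H=(a+g_1(a))I_n+\Lambda\mathcal P-W$ and $D_i=(a+\Lambda\mathcal P_{ii})^{-1}$.*

*(a) For some constants $c,C>0$, we have $cI_n\preceq H\preceq CI_n$ with high probability.*

*(b) Let $y$ be a fixed linear combination of $Z$ and $s$. Put $x=H^{-1}y$ and $\sigma^2=\mathbb E[D_1^2y_1^2]/(1-g_2(a))$. In probability, $\|x\|^2/n\to\sigma^2$, and the empirical law of $(Z_i,s_i,x_i)$ converges weakly to the law of $(Z_1,s_1,D_1(y_1+\sigma\xi))$.*

The bound on $\|x\|^2/n$ gives uniform integrability, so we also have $Z^Tx/n\to\mathbb E[Z_1D_1y_1]$.

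*Proof.* We condition on a sequence $(Z,s)$ whose empirical law converges to the law of $(Z_1,s_1)$.

(a) Let $J$ be a GOE matrix with off-diagonal variance $1/n$, and let $\boldsymbol\xi$ be a standard Gaussian vector. For every $a'>0$, the Sudakov–Fernique inequality and completion of the square give
$$\mathbb E\lambda_{\max}(J-\Lambda\mathcal P)\le\mathbb E\max_{\|z\|=1}\Big(\frac{2\boldsymbol\xi^Tz}{\sqrt n}-\Lambda z^T\mathcal Pz\Big)\le a'+g_1(a')+o(1).$$
The derivative of $a+g_1(a)$ is $1-g_2(a)>0$. So the right side is below $a+g_1(a)$ when $a'$ is slightly less than $a$.

Let $J'$ be the Gaussian matrix with the same variances as $W$. By (A.1), it can be coupled with $J$ so that $\mathbb E\|J-J'\|\to0$. The edge universality bound of [5, Section 2.2.1] states here that, with probability at least $1-ne^{-t}$,
$$|\lambda_{\max}(W-\Lambda\mathcal P)-\mathbb E\lambda_{\max}(J'-\Lambda\mathcal P)|\le C\big(\sqrt{t/n}+d^{-1/6}t^{2/3}+d^{-1/2}t\big).$$
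The same bound holds for spectral norms. Taking $t=12\log n$, we find that the event $\mathcal E=\{cI_n\preceq H\preceq CI_n\}$ has probability at least $1-n^{-10}$.

(b) By Pastur's theorem [20], whose Lindeberg condition follows from (A.1), the spectral law of $W-\Lambda\mathcal P$ converges. The Cauchy transform $\mathcal S$ of the limit satisfies $\mathcal S(z)=g_1(z-\mathcal S(z))$. Thus $\mathcal S(a+g_1(a))=g_1(a)$ for large $a$. By part (a) and analytic continuation, this holds whenever $g_2(a)<1$. Hence $\frac1n\operatorname{tr}H^{-1}\to g_1(a)$ in probability.

Let $H^{(i)}$ be $H$ with row and column $i$ removed, and let $W_i=(W_{ij})_{j\ne i}$. Put $x^{(i)}=(H^{(i)})^{-1}y_{-i}$ when the spectrum of $H^{(i)}$ lies in $[c,C]$, which is the case on $\mathcal E$. Put $x^{(i)}=0$ otherwise, and redefine $x=0$ outside $\mathcal E$. With $\zeta_i=W_i^Tx^{(i)}$, the Schur complement formula gives, on $\mathcal E$,
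$$x_i=(H^{-1})_{ii}(y_i+\zeta_i),\qquad \frac1{(H^{-1})_{ii}}=H_{ii}-W_i^T(H^{(i)})^{-1}W_i,\qquad \|x_{-i}-x^{(i)}\|\le C|x_i|.\tag{C.1}$$
Given a minor $H^{(i)}$ with spectrum in $[c,C]$, the quadratic form has mean $\frac1n\operatorname{tr}(H^{(i)})^{-1}+o(1)$ and variance $O(1/d)$. So $(H^{-1})_{ii}-D_i\to0$ in probability, uniformly in $i$.

Next, let $M_4=\frac1n\mathbb E\|x\|_4^4$. By (A.1), (C.1) and $\mathbb P(\mathcal E^c)\le n^{-10}$,
$$\mathbb E\zeta_i^4\le C+\frac C{nd}\,\mathbb E\|x^{(i)}\|_4^4\le C+\frac{CM_4}d,\qquad \mathbb Ex_i^4\le C(1+\mathbb E\zeta_i^4).$$
Averaging over $i$ gives $M_4=O(1)$. Therefore $\mathbb Ex_i^4=O(1)$, and $\sum_j\mathbb E[W_{ij}^4](x_j^{(i)})^4\to0$ in $L^1$. By Lyapunov's central limit theorem, the law of $\zeta_i$ given $H^{(i)}$ is asymptotically $\mathcal N(0,\|x^{(i)}\|^2/n)$.

Finally, let $\sigma_n^2=\|x\|^2/n$. Let $\psi(Z_i,s_i,t)$ be either bounded and Lipschitz in $t$, or equal to $t^2$. Put
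$$T_i=\psi(Z_i,s_i,x_i)-\mathbb E_\xi\,\psi\big(Z_i,s_i,D_i(y_i+\sigma_n\xi)\big),\qquad T=\frac1n\sum_iT_i.$$
The preceding estimates give $\mathbb ET_i^2=O(1)$ and $\mathbb E[T_i\mid H^{(i)}]\to0$ in $L^1$, uniformly in $i$.

Let $T^{(i)}$ be $T$ computed from $x^{(i)}$, with a zero in coordinate $i$. It is a bounded function of $H^{(i)}$, and $T-T^{(i)}\to0$ in $L^2$ by (C.1). Consequently,
$$\mathbb ET^2=\frac1n\sum_i\mathbb E[T_iT^{(i)}]+o(1)\to0.$$
For $\psi=t^2$, this reads $\sigma_n^2=\frac1n\sum_iD_i^2y_i^2+g_2(a)\sigma_n^2+o_{\mathbb P}(1)$, so $\sigma_n\to\sigma$. The bounded Lipschitz functions $\psi$ then give the weak convergence. ∎
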